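# A Short Convergence Proof for a Hybrid Proximal-Point Method for Generalized Equilibrium Problems and Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the strong convergence theorem of Chen, Wan, Cho and Chang. Their hybrid method seeks a common solution, assumed to exist, of finitely many monotone generalized mixed equilibrium problems and maximal monotone inclusions in a reflexive Banach space. The proximal parameters stay away from zero and the anchoring weights tend to zero. The proof follows the affine function that defines each cutting half-space. At a solution, this function controls all the substeps of an iteration, and it tends to zero by one use of Gâteaux differentiability. We assume that the Bregman function is finite, coercive, Legendre and totally convex on bounded sets. The original assumptions of boundedness and uniform Fréchet differentiability on bounded sets are not needed.

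**Key–Words:** Equilibrium problem, maximal monotone operator, shrinking projection method, Bregman distance, totally convex function, Legendre function.

## 1 Introduction

Equilibrium problems in the sense of Blum and Oettli [1] provide one language for optimization problems, variational inequalities and saddle point problems. It is therefore useful to have methods that solve several of them together with monotone inclusions.

Throughout, $C$ is a nonempty closed convex subset of a real reflexive Banach space $E$ with dual $E^*$. For $k=1,\dots,m$, let $H_k:C\times C\to\mathbb R$ and $A_k:C\to E^*$ be given, and let $\varphi_k:C\to(-\infty,+\infty]$ be proper. The system of generalized mixed equilibrium problems asks for $x\in C$ such that

$$H_k(x,y)+\langle A_kx,y-x\rangle+\varphi_k(y)\ge\varphi_k(x)\quad\forall y\in C,\ k=1,\dots,m. \tag{1}$$

We write $\Omega$ for its solution set. Given maximal monotone operators $M_1,\dots,M_N:E\to2^{E^*}$, we look for a point of

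$$U=\Omega\cap\bigcap_{i=1}^N M_i^{-1}(0).$$

The proximal point algorithm [2] need not converge strongly [3]. One remedy is the shrinking projection method of Takahashi, Takeuchi and Kubota [4], which projects a fixed point of the space onto a decreasing sequence of convex sets. Reich and Sabach [5] studied it with Bregman distances. Chen, Wan, Cho and Chang [6] combined it with compositions of resolvents and an anchoring step (Algorithm 9 below). They obtained strong convergence to the Bregman projection of the starting point onto $U$ [6, Theorem 24].

Convergence of the projections themselves is well understood. Kimura and Takahashi [7] derive it from Mosco convergence. Bauschke, Chen and Wang [8] give a short Cauchy argument in an abstract finite-dimensional setting. The longer task is to show that the limit is a solution. The usual route, taken in [6] and for a related scheme by Uba [9], is to bound the auxiliary sequences and show that the last of them approaches the iterates. One then recovers the other auxiliary sequences with the help of uniform continuity, and passes to the limit separately in each kind of problem.

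The purpose of this paper is to replace that route by two short estimates for the affine function $h_n$ defining the $n$th cut. At a point $u\in U$, the number $h_n(u)$ controls the sum of the Bregman lengths of all substeps. Also $h_n(u)\to0$, because $h_n$ is nonnegative at the limit $p$ and lies asymptotically below a function that vanishes to first order at $p$. So every intermediate point converges to $p$, and one lemma shows that $p$ solves all the problems. No preliminary bounds on the auxiliary sequences and no uniform continuity are needed. Consequently, two hypotheses of [6] can be dropped: boundedness and uniform Fréchet differentiability of the Bregman function on bounded sets.

Several ingredients are known. The Cauchy argument is the one in [6, 8]. Telescoping along a composition is the idea behind Bregman strongly nonexpansive maps [10]. The passage from bifunctions to monotone operators is studied by Aoyama, Kimura and Takahashi [11]. Lemma 6(2) adapts Minty's argument [12], and Proposition 7(2) follows the method of [1]. The first-order estimate is the device behind Šmulian's differentiability criterion [13]; we have not seen it applied to the cuts of a hybrid method. Apart from elementary convex analysis, the proof quotes only the classical Lemmas 4 and 5, which serve to show that the resolvents exist.

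## 2 Preliminaries

From now on, $f:E\to\mathbb R$ is a Legendre function [14] which is *coercive*, meaning that $f(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. In particular, $f$ is convex, lower semicontinuous and Gâteaux differentiable, and $\nabla f:E\to E^*$ is a bijection whose inverse is $\nabla f^*$, the gradient of the Fenchel conjugate.

**Assumption 1** *A bifunction $G:K\times K\to\mathbb R$ on a nonempty closed convex set $K\subseteq E$ satisfies, for all $x,y,z\in K$:*

*(C1) $G(x,x)=0$;*

*(C2) $G(x,y)+G(y,x)\le0$;*

*(C3) $\limsup_{t\to0^+}G(tz+(1-t)x,y)\le G(x,y)$;*

*(C4) $G(x,\cdot)$ is convex and lower semicontinuous.*

**Definition 2** *The Bregman distance is*

$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$

*The Bregman projection $\mathrm{proj}^f_K(x)$ is the unique minimizer of $D_f(\cdot,x)$ on $K$, when there is one. The function $f$ is totally convex on bounded sets if, for every nonempty bounded $S\subseteq E$ and every $t>0$,*

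$$\nu_f(S,t):=\inf\{D_f(y,x):x\in S,\ \|y-x\|=t\}>0 .$$

We assume this property of $f$ from now on. It gives

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle=D_f(x,y)+D_f(y,x)>0\quad(x\ne y). \tag{2}$$

Expanding the definition of $D_f$ gives the three point identity

$$D_f(u,v)-D_f(u,w)-D_f(w,v)=\langle\nabla f(v)-\nabla f(w),w-u\rangle. \tag{3}$$

The next two facts are standard.

**Lemma 3** *(1) If $(b_n)$ is bounded and $D_f(a_n,b_n)\to0$, then $\|a_n-b_n\|\to0$.*

*(2) If $a_n\to a$ and $b_n\to b$, then $\langle\nabla f(a_n),b_n\rangle\to\langle\nabla f(a),b\rangle$. Moreover, $D_f$ is continuous on $E\times E$.*

**Proof:** (1) The convex function $D_f(\cdot,b)$ is minimal at $b$, so it is nondecreasing along rays from $b$. Thus $b\in S$ and $\|a-b\|\ge t$ imply $D_f(a,b)\ge\nu_f(S,t)$.

(2) A finite lower semicontinuous convex function on a Banach space is locally Lipschitz, so $(\nabla f(a_n))$ is bounded. Each of its weak cluster points is a subgradient of $f$ at $a$, and hence equals $\nabla f(a)$. Thus $\nabla f(a_n)\to\nabla f(a)$ weakly, which gives both assertions. □

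**Lemma 4** (Fan [15]) *Let $Y$ be a nonempty subset of a Hausdorff topological vector space, and let $F(y)$ be a compact set for each $y\in Y$. If the convex hull of every finite set $\{y_1,\dots,y_s\}\subseteq Y$ lies in $\bigcup_jF(y_j)$, then $\bigcap_{y\in Y}F(y)\ne\emptyset$.*

**Lemma 5** (Browder, Rockafellar; see [16, Chapter 32]) *In a reflexive Banach space the following hold.*

*(1) The subdifferential of a proper lower semicontinuous convex function is maximal monotone.*

*(2) The sum of two maximal monotone operators, one of which has full domain, is maximal monotone.*

*(3) A maximal monotone operator whose inverse maps bounded sets to bounded sets is surjective.*

For a monotone operator $B:E\to2^{E^*}$ and $\lambda>0$, we write

$$w=\mathrm{Res}^f_{\lambda B}(v)\iff\nabla f(v)-\nabla f(w)\in\lambda Bw .$$

By monotonicity and (2), there is at most one such $w$. It exists for every $v$ if $\nabla f+\lambda B$ is surjective.

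**Lemma 6** *Let $B$ be monotone.*

*(1) If $w=\mathrm{Res}^f_{\lambda B}(v)$ and $0\in Bu$, then $D_f(w,v)\le D_f(u,v)-D_f(u,w)$.*

*(2) Suppose that $\nabla f+B$ is surjective and that $w_n=\mathrm{Res}^f_{\lambda_nB}(v_n)$ with $\liminf_n\lambda_n>0$. If $v_n\to p$ and $w_n\to p$, then $0\in Bp$.*

**Proof:** (1) The right side of (3) is nonnegative by monotonicity.

(2) Let $q=\mathrm{Res}^f_B(p)$. Monotonicity and Lemma 3(2) give

$$\langle\nabla f(p)-\nabla f(q),w_n-q\rangle\le\lambda_n^{-1}\langle\nabla f(v_n)-\nabla f(w_n),w_n-q\rangle\to0 .$$

Hence $\langle\nabla f(p)-\nabla f(q),p-q\rangle\le0$. By (2), $q=p$, that is, $0\in Bp$. □

The following proposition supplies all the resolvents and projections that the algorithm uses.

**Proposition 7** *(1) If $M$ is maximal monotone and has a zero, then $\nabla f+\lambda M$ is surjective for every $\lambda>0$.*

*(2) Let $G$ satisfy Assumption 1 on $K$, and let $\varphi:K\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Put $Bw=\emptyset$ for $w\notin K$, and for $w\in K$ put*

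$$Bw=\{\xi\in E^*:G(w,y)+\varphi(y)\ge\varphi(w)+\langle\xi,y-w\rangle\ \ \forall y\in K\}.$$

*Then $B$ is monotone and $\nabla f+B$ is surjective.*

**Proof:** (1) By Lemma 5, $T=\nabla f+\lambda M$ is maximal monotone. If $0\in Mu$ and $\xi\in Tx$, then

$$\langle\xi,x-u\rangle\ge\langle\nabla f(x),x-u\rangle\ge f(x)-f(u).$$

By coercivity, $x$ stays bounded when $\xi$ does, so Lemma 5(3) applies.

(2) Let $\xi\in Bw$ and $\xi'\in Bw'$. Then $\varphi(w)$ and $\varphi(w')$ are finite. Adding the defining inequalities, taken at $y=w'$ and $y=w$, and using (C2) gives $\langle\xi-\xi',w-w'\rangle\ge0$.

Fix $\zeta\in E^*$ and put $\psi=\varphi+f-\zeta$. For $y\in\mathrm{dom}\,\varphi$, let

$$F(y)=\{w\in K:G(y,w)+\psi(w)\le\psi(y)\}.$$

This set is closed and convex. It is bounded because $G(y,\cdot)+\varphi$ has a continuous affine minorant and $f$ is coercive. Hence it is weakly compact. If $w=\sum_jt_jy_j$ is a convex combination of points of $\mathrm{dom}\,\varphi$, then

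$$\sum_jt_j\big[G(y_j,w)+\psi(w)-\psi(y_j)\big]\le-\sum_jt_jG(w,y_j)\le-G(w,w)=0,$$

so $w\in F(y_j)$ for some $j$. Lemma 4 now gives a point $w$ in all the sets $F(y)$, and necessarily $\varphi(w)<\infty$.

For $y\in\mathrm{dom}\,\varphi$ and $0<t<1$, put $y_t=w+t(y-w)$. Since $w\in F(y_t)$,

$$0=G(y_t,y_t)\le tG(y_t,y)+(1-t)G(y_t,w)\le tG(y_t,y)+(1-t)\big(\psi(y_t)-\psi(w)\big).$$

Divide by $t$ and let $t\to0^+$. By (C3) and the convexity of $\varphi$,

$$0\le G(w,y)+\varphi(y)-\varphi(w)+\langle\nabla f(w)-\zeta,y-w\rangle .$$

Thus $\zeta-\nabla f(w)\in Bw$. □

**Remark 8** (1) Take $G=0$ and $\varphi=0$. Then every point of $K$ is a zero of $B$. By Lemma 6(1), the point $w=\mathrm{Res}^f_B(x)\in K$ satisfies

$$D_f(z,w)+D_f(w,x)\le D_f(z,x)\quad\forall z\in K. \tag{4}$$

So $\mathrm{proj}^f_K(x)$ exists and equals $w$.

(2) Suppose that $H_k$ satisfies Assumption 1 on $C$, that $A_k$ is continuous and monotone, and that $\varphi_k$ is proper, convex and lower semicontinuous. Then $G_k(x,y)=H_k(x,y)+\langle A_kx,y-x\rangle$ satisfies Assumption 1, since both summands do. Let $B_k$ be the operator attached to $G_k$ and $\varphi_k$ in Proposition 7(2). Directly from the definitions, $\Omega=\bigcap_kB_k^{-1}(0)$, and $\mathrm{Res}^f_{B_k}(x)$ is the point $z\in C$ such that

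$$H_k(z,y)+\langle A_kz,y-z\rangle+\varphi_k(y)+\langle\nabla f(z)-\nabla f(x),y-z\rangle\ge\varphi_k(z)\quad\forall y\in C.$$

This is the resolvent denoted by $\mathrm{Res}^f_{(H_k,A_k,\varphi_k)}$ in [6].

## 3 Main results

We first recall the method of [6] in the above notation.

**Algorithm 9** *(Hybrid proximal-point method)*

*Step 1. Choose $x_1\in C$ and set $n=1$.*

*Step 2. Compute*

$$\begin{aligned}
z_n&=\mathrm{Res}^f_{\lambda_n^NM_N}\circ\cdots\circ\mathrm{Res}^f_{\lambda_n^1M_1}(x_n),\\
y_n&=\nabla f^*\big(\alpha_n\nabla f(x_1)+(1-\alpha_n)\nabla f(z_n)\big),\\
u_n&=\mathrm{Res}^f_{B_m}\circ\cdots\circ\mathrm{Res}^f_{B_1}(y_n),\\
C_{n+1}&=\{z\in C_n:D_f(z,u_n)\le\alpha_nD_f(z,x_1)+(1-\alpha_n)D_f(z,x_n)\},\\
x_{n+1}&=\mathrm{proj}^f_{C_{n+1}}(x_1),
\end{aligned}$$

*where $C_1=\{z\in C:D_f(z,u_1)\le D_f(z,x_1)\}$.*

*Step 3. Increase $n$ by one and repeat Step 2.*

The next theorem contains [6, Theorem 24].

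**Theorem 10** *Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $E$, and let $f:E\to\mathbb R$ be a coercive Legendre function which is totally convex on bounded sets. For $k=1,\dots,m$, let $H_k$ satisfy Assumption 1 on $C$, let $A_k:C\to E^*$ be continuous and monotone, and let $\varphi_k:C\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Let $M_1,\dots,M_N$ be maximal monotone, and suppose that $U\neq\emptyset$. Suppose also that $\lambda_n^i>0$ with $\liminf_n\lambda_n^i>0$ for each $i$, and that $\alpha_n\in[0,1]$ with $\alpha_n\to0$. Then Algorithm 9 is well defined, and $(x_n)$ converges strongly to $\mathrm{proj}^f_U(x_1)$.*

**Proof:** By Remark 8, $U$ is the set of common zeros of $M_1,\dots,M_N,B_1,\dots,B_m$. By Proposition 7, all resolvents in the algorithm are defined on $E$. Put $r=N+m+1$, and list the points computed from $x_n$ in their order:

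$$v_n^0=x_n,\ v_n^1,\ \dots,\ v_n^N=z_n,\quad v_n^{N+1}=y_n,\ \dots,\ v_n^r=u_n .$$

Set $d_n^j=D_f(v_n^j,v_n^{j-1})$ and

$$h_n(z)=\alpha_nD_f(z,x_1)+(1-\alpha_n)D_f(z,x_n)-D_f(z,u_n).$$

The terms $f(z)$ cancel, so $h_n$ is continuous and affine. Moreover, $C_1=C\cap\{h_1\ge0\}$ and $C_{n+1}=C_n\cap\{h_n\ge0\}$. Let $u\in U$ be arbitrary.

**Claim I.** *The algorithm is well defined, $U\subseteq C_n$, and*

$$h_n(u)\ge(1-\alpha_n)\sum_{j=1}^rd_n^j. \tag{5}$$

Suppose that $x_n$ is defined. Summing Lemma 6(1) along the two compositions gives

$$D_f(u,x_n)-D_f(u,z_n)\ge\sum_{j=1}^Nd_n^j,\qquad D_f(u,y_n)-D_f(u,u_n)\ge\sum_{j=N+2}^rd_n^j .$$

Next take $w=y_n$ in (3), and average the cases $v=x_1$ and $v=z_n$ with weights $\alpha_n$ and $1-\alpha_n$. The right side vanishes by the definition of $y_n$, so

$$\alpha_nD_f(u,x_1)+(1-\alpha_n)D_f(u,z_n)-D_f(u,y_n)\ge(1-\alpha_n)d_n^{N+1}.$$

Multiplying the first of these three inequalities by $1-\alpha_n$ and adding the other two gives (5). In particular, $h_n\ge0$ on $U$. By induction, each $C_n$ is a closed convex set containing $U$, so the next projection exists.

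**Claim II.** *$(x_n)$ converges to a point $p\in\bigcap_nC_n$.*

For $n\ge2$, (4) reads

$$D_f(z,x_n)+D_f(x_n,x_1)\le D_f(z,x_1)\quad\forall z\in C_n. \tag{6}$$

Taking $z=u$ shows that $D_f(x_n,x_1)$ is bounded, so $(x_n)$ is bounded by coercivity. Taking $z=x_l$ with $l>n$ gives

$$0\le D_f(x_l,x_n)\le D_f(x_l,x_1)-D_f(x_n,x_1).$$

Thus $(D_f(x_n,x_1))_{n\ge2}$ is nondecreasing and converges, and $D_f(x_l,x_n)\to0$ as $l>n\to\infty$. By Lemma 3(1), $(x_n)$ is a Cauchy sequence. Its limit $p$ lies in every $C_n$, since these sets are closed and decreasing.

**Claim III.** *$h_n(u)\to0$.*

Let $p_t=p+t(u-p)$ with $0<t<1$. Since $h_n$ is affine and $h_n(p)\ge0$,

$$t\,h_n(u)\le h_n(p_t)\le\alpha_nD_f(p_t,x_1)+(1-\alpha_n)D_f(p_t,x_n).$$

The right side tends to $D_f(p_t,p)$ by Lemma 3(2). Therefore

$$\limsup_{n\to\infty}h_n(u)\le\frac{D_f(p_t,p)}{t}=\frac{f(p+t(u-p))-f(p)}{t}-\langle\nabla f(p),u-p\rangle .$$

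The last expression tends to $0$ as $t\to0^+$. Since $h_n(u)\ge0$, the claim follows.

**Claim IV.** *$p=\mathrm{proj}^f_U(x_1)$.*

By (5) and Claim III, $d_n^j\to0$ for every $j$. Starting from $v_n^0=x_n\to p$, Lemma 3(1) gives $v_n^j\to p$ for $j=1,\dots,r$ in turn. So the input and the output of each resolvent converge to $p$. By Lemma 6(2), $p$ is a zero of every $M_i$ and every $B_k$, that is, $p\in U$.

Finally, take $z=u$ in (6) and let $n\to\infty$:

$$D_f(u,p)+D_f(p,x_1)\le D_f(u,x_1)\quad\forall u\in U .$$

Hence $p$ is the unique minimizer of $D_f(\cdot,x_1)$ on $U$. □

The case of the squared norm is stated in [6, Remark 26] for uniformly convex and uniformly smooth spaces. Smoothness can replace uniform smoothness there.

**Corollary 11** *Let $E$ be smooth and uniformly convex, and let $f=\frac12\|\cdot\|^2$. Under the hypotheses of Theorem 10 on the remaining data, $(x_n)$ converges strongly to $\mathrm{proj}^f_U(x_1)$.*

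**Proof:** The space $E$ is reflexive. The function $f$ is coercive, Legendre [14], and totally convex on bounded sets [17]. □

**Remark 12** (1) The proof does not need to know that $U$ is closed and convex, but this is immediate. For $B=M_i$ or $B=B_k$, the zeros of $B$ are exactly the points $u$ such that

$$D_f(u,\mathrm{Res}^f_B(v))\le D_f(u,v)\quad\forall v\in E.$$

One direction is Lemma 6(1), and the other follows by taking $v=u$. Each of these inequalities is affine in $u$.

(2) Inequality (5) controls the sum of the substeps. The proof in [6] also uses the estimate $D_f(u_n,y_n)\le D_f(u,y_n)-D_f(u,u_n)$, which does not hold in general for a composition of two resolvents. In the Euclidean plane, take $u=0$ and project $(0,1)$ onto the diagonal and then onto the horizontal axis. The result is $(1/2,0)$, and the two sides are $5/8$ and $3/8$. The proof above does not use this estimate.

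## 4 Applications

We close with the bilevel variational inequality considered in [6, Section 4]. Let $g:E\to\mathbb R$ be convex and lower semicontinuous, and let $V:E\to E^*$ be continuous and monotone. Denote by $W$ the set of minimizers $x$ of $g$ that satisfy

$$\langle V(x),y-x\rangle\ge0\quad\forall y\in E.$$

**Theorem 13** *Let $E$, $f$ and $(\alpha_n)$ be as in Theorem 10. Suppose that $W\ne\emptyset$ and that $\lambda_n>0$ with $\liminf_n\lambda_n>0$. Run Algorithm 9 with $C=E$, $N=m=1$, $M_1=\partial g$, $\lambda_n^1=\lambda_n$, $H_1=0$, $A_1=V$ and $\varphi_1=0$. Then $(x_n)$ converges strongly to $\mathrm{proj}^f_W(x_1)$.*

**Proof:** The operator $\partial g$ is maximal monotone by Lemma 5(1), and its zeros are the minimizers of $g$. Hence $U=W$, and Theorem 10 applies. □
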